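\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Quasi-Optimality of Fixed-Rank Incremental POD\\ for Randomly Perturbed PDE Simulation Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental proper orthogonal decomposition (POD) with $k$ modes appends one snapshot at a time and discards the smallest singular value after each update. For $n$ snapshots in dimension $m$, the standard a priori bound allows its error to exceed the optimal error by a factor of order $\sqrt n$. We analyze the algorithm in exact arithmetic when normalized snapshots carry an independent Gaussian perturbation of arbitrarily small size $\eta$. For equally spaced samples of a trajectory that is bounded and analytic in a sector of complex time, such as a solution of the heat equation, we prove that with high probability the Hilbert--Schmidt error is at most a polynomial in $k$ and $\log(mn/\eta)$ times the sum of $\eta$ and the optimal rank $k$ error. No extra modes, singular value gap, or reordering of the snapshots is needed. A bound of the same form holds for arbitrary data if each snapshot is entered twice with suitable fixed weights. Two examples show that, when each snapshot is entered once, neither the perturbation nor the regularity in time can be omitted. The proof rests on the fact that truncation errors force the update to expand volume on the manifold of rank $k$ matrices.
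\end{abstract}

\section{Introduction}

The proper orthogonal decomposition (POD) of a simulation of a partial differential equation (PDE) is a truncated singular value decomposition (SVD) of the snapshot matrix, taken in the inner product of the discretization. When the snapshots are too large to keep, a common remedy is to update a truncated SVD as each one arrives \cite{Brand,CGV,BGV,FSZS}. For a recent large scale application with a fixed number of modes, see \cite{Koike}.

Fareed and Singler \cite{FS} bounded the error of such an algorithm by the sum of its individual truncation errors. Their bound can grow linearly with the number $n$ of snapshots. Zhang \cite{Zhang} reduced the growth to $\sqrt n$ times the truncation tolerance, and related estimates appear in \cite{HLR,LSH}. These results measure the error against a tolerance. They do not say whether the incremental method, given $k$ modes, does nearly as well as exact POD with $k$ modes. For this question, the analysis of Chahlaoui, Gallivan, and Van Dooren \cite{CGV} gives the bound $\sqrt{n-k}\,\sigma_{k+1}$, which deteriorates as the time step is refined.

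The method usually performs much better than this. Desai, Ghashami, and Phillips \cite{DGP} found that it tends to outperform streaming methods that have guarantees, although it fails badly on adversarial data. Eftekhari, Hauser, and Grammenos \cite{MOSES} analyzed a block version for independent, identically distributed Gaussian columns, with a loss polynomial in the number of blocks. Strong guarantees for arbitrary data are known for different algorithms that store extra vectors, such as Frequent Directions \cite{FD} and randomized sketching \cite{Tropp}. We know of no earlier bound of the following kind for the truncated incremental SVD itself, with the snapshots in their natural order.

In this paper, we work in exact arithmetic and add Gaussian noise of total size about $\eta$ to a normalized $m\times n$ snapshot matrix $U$. Let $E_k$ be the optimal rank $k$ error in the Hilbert--Schmidt norm, let $\tilde U$ be the output of the algorithm, and let $L=\log(100mn/(\eta\varepsilon))$. Suppose the snapshots are equally spaced samples of a trajectory that is analytic and bounded by one in a fixed sector of complex time. We prove that, with probability at least $1-\varepsilon$,
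\begin{equation}\label{eq:intro}
 \|U-\tilde U\|_F\le \mathrm{const}\cdot\big(k^{3/2}L+kL^{5/2}\big)\big(E_k+\eta\sqrt L\big).
\end{equation}
The constant depends only on the sector. The time step, the mesh, and the noise level affect the multiplying factor only through $L$. Thus the method inherits exponential decay of the POD error, down to the noise level. The general result, Theorem \ref{thm:main}, applies to every matrix and contains an additional term that measures roughness in time. That term is of first order in the time step for $H^1$ trajectories with bounded step ratios, and it vanishes if each snapshot is entered twice with suitable weights.

Perturbing the input in this way is the smoothed analysis of Spielman and Teng \cite{ST}. We also borrow the use of cones and volume growth to bound a set of trapped orbits from hyperbolic dynamics \cite{BR}, and we use Kato's transport of spectral subspaces \cite{Kato}. The main new step is to show that the energy discarded by the algorithm is itself a rate of volume expansion. We describe the algorithm in Section \ref{sec:back} and analyze it in Section \ref{sec:error}. In Section \ref{sec:ex} we show that the algorithm with $k=1$ can fail on an unperturbed solution of the heat equation, and that with $k=3$ it can fail on a whole ball of rough data whose radius is a power of $1/n$. Section \ref{sec:concl} contains conclusions.

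\section{Background and Algorithm}\label{sec:back}

Let $M$ be a symmetric positive definite matrix, such as a finite element mass matrix, and write $\R^m_M$ for $\R^m$ with the norm $|x|=(x^TMx)^{1/2}$. The data matrix is $U=[u_1,\dots,u_n]:\R^n\to\R^m_M$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert--Schmidt norm, so that $\|U\|_F^2=\sum_t|u_t|^2$. Fix $1\le k<\min(m,n)$. The optimal rank $k$ error is
\[
 E_k=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
\]
The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

We scale the data so that $\|U\|_F\le1$, and we fix $\eta,\varepsilon\in(0,1]$. The algorithm receives the columns of $U_\eta=[c_1,\dots,c_n]$, where
\begin{equation}\label{eq:noise}
 c_t=u_t+\tau\zeta_t,\qquad \tau=\eta/\sqrt{mn},
\end{equation}
and the $\zeta_t$ are independent standard Gaussian vectors of the Hilbert space $\R^m_M$. Thus $\mathbb E\|U_\eta-U\|_F^2=\eta^2$. Throughout, we set
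\[
 X=\frac{100mn}{\eta\varepsilon},\qquad L=\log X,\qquad \nu=\eta\big(1+3\sqrt{L/m}\big).
\]

The computation starts from the exact SVD of $[c_1,\dots,c_k]$, which has rank $k$ almost surely. Algorithm \ref{alg} is then applied to each remaining column, and $\tilde U=V\Sigma W^T$ denotes the final result. This is the update studied in \cite{FS}, except that truncation is by rank and not by tolerances.

\begin{algorithm}
\caption{Rank $k$ incremental SVD update in a weighted inner product}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $V\in\R^{m\times k}$, $\Sigma\in\R^{k\times k}$, $W\in\R^{(t-1)\times k}$, a new column $c$, and $M$
\STATE $d=V^TMc$, \ $p=|c-Vd|$, \ $j=(c-Vd)/p$ (with $j=0$ if $p=0$)
\STATE $[V_Q,\Sigma_Q,W_Q]=\mathrm{svd}\begin{bmatrix}\Sigma&d\\0&p\end{bmatrix}$
\STATE $V=[V\ j]\,V_{Q(:,1:k)}$, \ $\Sigma=\Sigma_{Q(1:k,1:k)}$, \ $W=\begin{bmatrix}W&0\\0&1\end{bmatrix}W_{Q(:,1:k)}$
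\RETURN $V,\Sigma,W$
\end{algorithmic}
\end{algorithm}

The isometry $x\mapsto M^{1/2}x$ turns every step into the corresponding step with $M=I$. We therefore take $M=I$ in all proofs.

For a symmetric matrix $A$, let $[A]_k$ be the part of its spectral decomposition belonging to its $k$ largest eigenvalues, with ties broken arbitrarily. The \emph{state} after $t\ge k$ columns is $C_t=V\Sigma^2V^T$. It lies in the manifold $\cM$ of positive semidefinite matrices of rank $k$. For $t>k$,
\begin{equation}\label{eq:state}
 C_t=[C_{t-1}+c_tc_t^T]_k=C_{t-1}+c_tc_t^T-w_tw_t^T,\qquad C_tw_t=0.
\end{equation}
We call $\delta_t=|w_t|^2$ the \emph{loss} in step $t$. For $t\le k$ we put $C_t=\sum_{i\le t}c_ic_i^T$ and $w_t=0$. The following facts are known; see, e.g., \cite{CGV}.

\begin{proposition}\label{prop:known}
We have $\|U_\eta-\tilde U\|_F^2=\sum_t\delta_t$ and $\delta_t\le\sigma_{k+1}(U_\eta)^2$.
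\end{proposition}
\begin{proof}
Each update preserves the identity $[c_1,\dots,c_t]W=V\Sigma$. Hence $\tilde U=U_\eta WW^T$, and the squared error is $\|U_\eta\|_F^2-\tr C_n=\sum_t\delta_t$. Also, $\delta_t$ is the $(k+1)$st eigenvalue of $C_{t-1}+c_tc_t^T\preceq U_\eta U_\eta^T$.
\end{proof}

\section{Error Analysis}\label{sec:error}

All computations are assumed to be exact. In Section \ref{sec:one} we compare two states that receive the same column. In Section \ref{sec:many} we deduce that a large loss is unlikely on any interval of steps that is quiet in a suitable sense. In Section \ref{sec:bounds} we divide the run into such intervals and obtain the error bounds.

\subsection{Individual Truncations}\label{sec:one}

For $C\in\cM$, let $\lambda(C)$ be the smallest positive eigenvalue, $\det_kC$ the product of the positive eigenvalues, and $C^+$ the pseudoinverse. Consider one update $C+cc^T=\hat C+ww^T$ as in \eqref{eq:state}, and define
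\[
 \delta=|w|^2,\qquad x=\hat C^+c,\qquad a=(c^Tx)^{1/2},\qquad \gamma=(1-a^2)^{1/2},\qquad \ell=\log\frac{\det_k\hat C}{\det_kC}.
\]
The number $a^2$ is the leverage of the new column in the new state. Note that $|x|^2\le a^2/\lambda(\hat C)$. Let $N$ and $\hat N$ be the orthogonal projections onto the null spaces of $C$ and $\hat C$.

\begin{lemma}\label{lem:one}
The update has the following properties.
\begin{enumerate}
\item[(a)] None of the $k$ ordered positive eigenvalues decreases, $\delta\le\lambda(C)$, and $\delta\le\dist(c,\ran C)^2$. If $c\neq0$ and $v$ is a unit eigenvector of $C$ for $\lambda(C)$, then
\[
 \lambda(C)-\delta\ge\lambda(C)(v^Tc)^2/|c|^2.
\]
\item[(b)] $a\le1$, and $c=\hat Cx+\gamma w$ for a suitable choice of the sign of $w$.
\item[(c)] $e^{-\ell}=\gamma^2+\delta|x|^2$ and $e^{\ell}\ge1+c^TC^+c$.
\item[(d)] If $\gamma>0$, then $\|N-\hat N\|\le|w|\,|x|/\gamma\le a/\gamma$.
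\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=C+cc^T$ and $h=Nc$. The first two claims in (a) are eigenvalue interlacing. If $h=0$, then $\delta=0$ and the other claims are clear. Otherwise $\delta$ is the least Rayleigh quotient of $A$ on $\ran A$, and we test with $h$ and with $|h|v-(v^Tc)h/|h|$.

Write $C=YY^T$, where $Y$ has $k$ columns. An SVD gives $[Y\ c]=[\hat Y\ w]O^T$, where $O$ is orthogonal, $\hat C=\hat Y\hat Y^T$, and $[\hat Y\ w]$ has orthogonal columns. Let $(y^T,y_0)$ be the last row of $O$, with $y_0\ge0$. Then $c=\hat Yy+y_0w$, so $a=|y|$ and $\gamma=y_0$. This proves (b). The last diagonal entry of the adjugate of $[Y\ c]^T[Y\ c]$ is
\[
 \det(Y^TY)=\det(\hat Y^T\hat Y)\big(\gamma^2+\delta\,y^T(\hat Y^T\hat Y)^{-1}y\big),
\]
which is the identity in (c). For the inequality, the compression of $A$ to $\ran C$ has determinant $(1+c^TC^+c)\det_kC$, and by interlacing this is at most $\det_k\hat C$.

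If $w=0$, then $N=\hat N$. Otherwise $\ran\hat C$ and $\ran C$ are hyperplanes in $\ran A$. Their normals are $w$ and $A^+c=x+\gamma w/\delta$, because $CA^+c=c-(a^2+\gamma^2)c=0$. The angle between these normals has tangent $|w||x|/\gamma$, and its sine is $\|N-\hat N\|$. This proves (d).
\end{proof}

Now let a second state $C'$ receive the same column $c$, and mark its quantities with primes. Set
\[
 \Delta=C-C',\qquad \hat\Delta=\hat C-\hat C',\qquad G=w'^T\hat Cw'+w^T\hat C'w,\qquad \kappa=\frac{a^2}{\gamma^2}+\frac{a'^2}{\gamma'^2}.
\]
The next lemma shows that truncation pushes the states apart, except for a contraction controlled by the leverages.

\begin{lemma}\label{lem:two}
Suppose $\gamma,\gamma'>0$ and $\lambda(\hat C),\lambda(\hat C')\in[\lambda,3\lambda/2]$. Let $\omega=\min_\pm|w\pm w'|$. Then
\begin{align}
 \|\hat\Delta\|_F^2&\ge(1-2\kappa)\|\Delta\|_F^2+G/2,\label{eq:E}\\
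 \lambda\omega^2&\le G+\kappa\big(\|\Delta\|_F^2+\|\hat\Delta\|_F^2\big),\label{eq:W}
\end{align}
and, for every orthogonal projection $P$,
\begin{equation}\label{eq:T}
 \|P\hat\Delta\|_F^2-\|P\Delta\|_F^2\le2\omega\big(\|P\hat C^{1/2}\|\sqrt G+|Pw|\,\|\hat\Delta\|_F\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $z=x/\gamma$ and $z'=x'/\gamma'$, so that $|z|^2+|z'|^2\le\kappa/\lambda$. Since $N\Delta N'=0$, we have $\hat N\Delta\hat N'=(\hat N-N)\Delta\hat N'+N\Delta(\hat N'-N')$. Lemma \ref{lem:one}(d) gives
\begin{equation}\label{eq:null}
 \|\hat N\Delta\hat N'\|_F\le(|w||z|+|w'||z'|)\|\Delta\|_F\le\sqrt{2\kappa}\,\|\Delta\|_F.
\end{equation}
Let $(\mu_i,v_i)$ and $(\mu_j',v_j')$ be ordered orthonormal eigenpairs of $C+cc^T$ and $C'+cc^T$. Then
\[
 v_i^T\Delta v_j'=(\mu_i-\mu_j')\,v_i^Tv_j',\qquad
 v_i^T\hat\Delta v_j'=(\mu_i1_{i\le k}-\mu_j'1_{j\le k})\,v_i^Tv_j'.
\]
These agree unless $i,j>k$ or one of the indices is $k+1$. For $i\le k$ and $j=k+1$, we have $\mu_i^2-(\mu_i-\delta')^2\ge\mu_i\delta'/2$, because $\delta'\le3\mu_i/2$. The case $i=k+1$, $j\le k$ is symmetric. Summing the squares gives
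\[
 \|\hat\Delta\|_F^2-\|\Delta\|_F^2\ge G/2-\|\hat N\Delta\hat N'\|_F^2,
\]
and \eqref{eq:E} follows from \eqref{eq:null}.

Let $\vartheta\in[0,\pi/2]$ be the angle between the lines through $w$ and $w'$, with $\vartheta=\pi/2$ if either vector is zero. Then
\[
 \omega^2\le(\delta+\delta')\sin^2\vartheta+(|w|-|w'|)^2\cos^2\vartheta.
\]
Applying $\hat N$ to $\hat Cx+\gamma w=\hat C'x'+\gamma'w'$ gives $\hat Nw'-(\gamma/\gamma')w=\hat N\hat\Delta z'$. Therefore
\[
 \delta'\sin^2\vartheta\le|(I-\hat N)w'|^2+|\hat N\hat\Delta z'|^2\le w'^T\hat Cw'/\lambda+|z'|^2\|\hat\Delta\|_F^2,
\]
and the symmetric bound holds for $\delta\sin^2\vartheta$. Next, $w^T\Delta w'=(\delta-\delta')w^Tw'$. Since $w=\hat Nw$ and $w'=\hat N'w'$, \eqref{eq:null} gives
\[
 \big||w|-|w'|\big|\cos\vartheta\le\max(|z|,|z'|)\|\Delta\|_F.
\]
These estimates prove \eqref{eq:W}.

Finally, choose signs so that $\omega=|w-w'|$, and expand $\Delta=\hat\Delta+ww^T-w'w'^T$. The left side of \eqref{eq:T} is at most
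\[
 2\big(w'^TP\hat\Delta w'-w^TP\hat\Delta w\big)=2(w'-w)^TP\hat Cw'+2w^TP\hat\Delta(w'-w),
\]
where we used $\hat\Delta w'=\hat Cw'$. Now use $|\hat C^{1/2}w'|^2\le G$.
\end{proof}

\subsection{Sequences of Truncations}\label{sec:many}

A subscript $t$ now refers to step $t$, and $\lambda_t=\lambda(C_t)$. Fix $\alpha=2^{-14}$.

Let $S\subset\R^m$ be a subspace with $k\le\dim S\le2k$, let $\Pi$ be the orthogonal projection onto $S$, and put $\Pi^\perp=I-\Pi$. The states with range in $S$ form a manifold $\cM_S$ of dimension
\[
 D=k\dim S-k(k-1)/2\le2k^2.
\]
We give it the volume induced by $\|\cdot\|_F$, and we write $\mathsf b_D$ for the volume of the unit ball in $\R^D$. The following deterministic result says that few initial states lead to a large loss. Its bound does not involve $m$ or the number of steps.

\begin{proposition}\label{prop:vol}
Let $\lambda,R,K>0$, and fix columns $c_1,\dots,c_T$ with
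\begin{equation}\label{eq:H1}
 \sum_t|c_t|^2\le R,\qquad \sum_t|\Pi^\perp c_t|^2\le\alpha\lambda.
\end{equation}
Let $\cB$ be the set of $C_0\in\cM_S$ for which the recursion \eqref{eq:state}, started at $C_0$, satisfies
\begin{equation}\label{eq:H2}
 \tr C_0<R,\quad \lambda<\lambda_0<\tfrac54\lambda,\quad \delta_t<\lambda_t\ \text{ for all }t,\quad \sum_ta_t^2<\alpha,\quad \sum_t\delta_t>K\lambda.
\end{equation}
Then $\vol\cB\le\mathsf b_D(8R)^De^{-(K-1)/48}$.
\end{proposition}
\begin{proof}
Since $\delta_t<\lambda_t$, the set $\cB$ is open and the maps $\Phi_t:C_0\mapsto C_t$ are smooth on it. By Lemma \ref{lem:one}(a) and (c), $\lambda_t/\lambda_0\le\prod_i\gamma_i^{-2}\le(1-\alpha)^{-1}$. Hence $\lambda<\lambda_t<3\lambda/2$, and Lemma \ref{lem:two} applies to any two runs starting in $\cB$. Also, \eqref{eq:state} and \eqref{eq:H1} give
\begin{equation}\label{eq:tail}
 \|\Pi^\perp C_t^{1/2}\|_F^2+\sum_{i\le t}|\Pi^\perp w_i|^2\le\alpha\lambda.
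\end{equation}
In particular, $|\Pi^\perp v|^2\le\alpha$ for unit vectors $v\in\ran C_t$. Thus $F_t(C_0)=\Pi\,\Phi_t(C_0)\,\Pi$ defines a smooth map $F_t:\cB\to\cM_S$. We show that $F_T$ is injective and has a large Jacobian.

\textbf{Injectivity.} Take two runs starting in $\cB$, and let $\Delta_i=C_i-C_i'$. We have $\sum_i\kappa_i\le3\alpha$. Fix $t$ and put $d=\|\Delta_t\|_F$. Iterating \eqref{eq:E} gives
\[
 d^2\ge(1-6\alpha)\Big(\|\Delta_i\|_F^2+\frac12\sum_{i<j\le t}G_j\Big),\qquad 0\le i\le t.
\]
Therefore $\|\Delta_i\|_F^2\le2d^2$ and $\sum_{i\le t}G_i\le4d^2$. By \eqref{eq:W}, $\sum_{i\le t}\omega_i^2\le5d^2/\lambda$. Sum \eqref{eq:T} with $P=\Pi^\perp$, and use $\Pi^\perp\Delta_0=0$, \eqref{eq:tail}, and the Cauchy--Schwarz inequality. This gives
\[
 \|\Pi^\perp\Delta_t\|_F^2\le2\sqrt5\,(2+\sqrt2)\sqrt\alpha\,d^2\le d^2/8.
\]
Since $\Delta_t$ is symmetric, we obtain the cone condition
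\begin{equation}\label{eq:cone}
 \|\Delta_t-\Pi\Delta_t\Pi\|_F^2\le2\|\Pi^\perp\Delta_t\|_F^2\le\tfrac14\|\Delta_t\|_F^2.
\end{equation}
It follows that $\|\Pi\Delta_t\Pi\|_F^2\ge\frac34d^2\ge\frac38\|\Delta_0\|_F^2$. Hence $F_t$ is injective. Its derivative is also injective, and so it maps onto the tangent space of $\cM_S$ at $\Pi C_t\Pi$.

\textbf{Volume growth.} Fix $C_0\in\cB$. For a tangent vector $\xi_0$ to $\cM_S$ at $C_0$, let $\xi_t$ be its image under the derivative of $\Phi_t$. Let $v_t$ be a unit eigenvector of $C_t$ for $\lambda_t$. For two runs we have
\[
 G_t\ge\lambda_t(v_t^Tw_t')^2=(v_t^T\Delta_tw_t')^2/\lambda_t.
\]
Letting the second run approach the first in \eqref{eq:E} yields
\begin{equation}\label{eq:tangent}
 \|\xi_t\|_F^2-\frac{(v_t^T\xi_tw_t)^2}{2\lambda_t}\ge\Big(1-\frac{4a_t^2}{\gamma_t^2}\Big)\|\xi_{t-1}\|_F^2.
\end{equation}
In the same way, \eqref{eq:cone} holds with $\xi_t$ in place of $\Delta_t$. Let $J_t^2$ be the determinant of the quadratic form $\xi_0\mapsto\|\xi_t\|_F^2$ in an orthonormal basis, and let
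\[
 q_t=\max_{\|\xi_t\|_F=1}\frac{(v_t^T\xi_tw_t)^2}{2\lambda_t}.
\]
The form on the left of \eqref{eq:tangent} has determinant $(1-q_t)J_t^2$. Therefore
\begin{equation}\label{eq:jac}
 J_t^2\ge(1-4a_t^2/\gamma_t^2)^D\,e^{q_t}J_{t-1}^2.
\end{equation}

Suppose $\delta_t>0$ and $|\Pi^\perp w_t|^2\le\delta_t/8$. Put $Z=v_tw_t^T+w_tv_t^T$ and $H=\Pi Z\Pi$. Since $v_t\perp w_t$,
\[
 \|Z\|_F^2=2\delta_t,\qquad \|Z-H\|_F^2\le2\big(|\Pi^\perp v_t|^2\delta_t+|\Pi^\perp w_t|^2\big)\le\delta_t/2,
\]
and so $\|H\|_F^2\ge3\delta_t/2$. The matrix $H$ is tangent to $\cM_S$ at $\Pi C_t\Pi$, because $\Pi v_t\in\ran(\Pi C_t\Pi)$. We may therefore choose $\xi_t$ of norm one with $\Pi\xi_t\Pi$ a positive multiple of $H$. By \eqref{eq:cone},
\[
 2v_t^T\xi_tw_t=\tr(\xi_tZ)\ge\tfrac{\sqrt3}2\|H\|_F-\tfrac12\|Z-H\|_F\ge\sqrt{\delta_t/2}.
\]
Hence $q_t\ge\delta_t/(24\lambda)$. By \eqref{eq:tail}, the other steps have total loss at most $8\alpha\lambda\le\lambda$. Thus $\sum_tq_t\ge(K-1)/24$. By \eqref{eq:cone} and \eqref{eq:jac}, the Jacobian of $F_T$ is at least
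\[
 \big(\tfrac34(1-6\alpha)\big)^{D/2}e^{(K-1)/48}\ge2^{-D}e^{(K-1)/48}.
\]

Every matrix in $F_T(\cB)$ has trace at most $2R$. In an orthonormal basis of $S$ it has the form $YY^T$, where $Y$ is lower trapezoidal with $k$ columns and $\|Y\|_F\le\sqrt{2R}$. These matrices $Y$ form a ball of dimension $D$, on which $Y\mapsto YY^T$ has Lipschitz constant at most $2\sqrt{2R}$. So $\vol F_T(\cB)\le\mathsf b_D(4R)^D$, and the change of variables formula completes the proof.
\end{proof}

We return to the run on the columns \eqref{eq:noise}. Given the past, the current state is a single point, so Proposition \ref{prop:vol} cannot be applied to it directly. We will show that every nearby state has almost the same future once the later columns are slightly rotated, and that the noise hides these rotations.

Let $\Pi_*$ be the orthogonal projection onto the span of the first $k$ left singular vectors of $U$. From now on, $K=2400k^2L$.

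\begin{definition}
An interval of steps $(i,j]$, with $k\le i<j\le n$, is \emph{quiet} if
\[
 \lambda_i\ge X^{-2},\qquad \sum_{i<t\le j}a_t^2\le\frac\alpha8,\qquad \sum_{i<t\le j}|\Pi_*^\perp c_t|^2\le\frac{\alpha\lambda_i}8.
\]
\end{definition}

\begin{proposition}\label{prop:quiet}
With probability at least $1-\varepsilon$, we have $|c_t-u_t|\le\nu/\sqrt n$ for all $t$, and every quiet interval $(i,j]$ has total loss at most $K\lambda_i$.
\end{proposition}
\begin{proof}
Note that $X\ge400$, $2n\le X$, and $\tau\ge X^{-1}$. Let $v_{t-1}$ be a unit eigenvector of $C_{t-1}$ for $\lambda_{t-1}$, chosen as a function of the past. Let $\Omega$ be the event that $|\zeta_t|\le\sqrt m+3\sqrt L$ for all $t$ and $|v_{t-1}^Tc_t|\ge X^{-5}$ for all $t>k$. Gaussian concentration and the bound on the Gaussian density give $\mathbb P(\Omega^c)\le2nX^{-4}$. On $\Omega$ we have $|c_t-u_t|\le\nu/\sqrt n$ and $\sum_t|c_t|^2\le(1+\nu)^2\le X$. By Lemma \ref{lem:one}(a), on $\Omega$ we also have
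\begin{equation}\label{eq:gap}
 \lambda_t-\delta_t\ge X^{-13}\qquad\text{whenever }\lambda_{t-1}\ge X^{-2}.
\end{equation}

Fix $i<j$, and let $\mathcal E$ be the event that $\Omega$ holds and $(i,j]$ is quiet with loss greater than $K\lambda_i$. Condition on $c_1,\dots,c_i$. We may assume $\lambda_i\ge X^{-2}$. Set
\[
 S=\ran\Pi_*+\ran C_i,\qquad r=X^{-20},\qquad \mathcal N=\{C'\in\cM_S:\|C'-C_i\|_F\le r\}.
\]
We first note that
\begin{equation}\label{eq:ball}
 \vol\mathcal N\ge\mathsf b_D(r/2)^D.
\end{equation}
Indeed, split $S$ into $\ran C_i$ and its orthogonal complement, and let $A_0$ be the nonzero block of $C_i$. If $A_1$ is symmetric and $\|A_1\|_F^2+\|B\|_F^2\le r^2/4$, then
\[
 \begin{bmatrix}A_0+A_1&B^T\\B&B(A_0+A_1)^{-1}B^T\end{bmatrix}\in\mathcal N.
\]
The map from this matrix to $(A_1,B)$ has Lipschitz constant at most one, which proves \eqref{eq:ball}.

Fix $C'\in\mathcal N$. We construct a second run from $C_i'=C'$ with columns $c_t'=O_{t-1}c_t$, where the $O_t$ are orthogonal and $O_i=I$. Suppose that
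\[
 O_{t-1}^TC_{t-1}'O_{t-1}=C_{t-1}+\Delta_{t-1},\qquad \|\Delta_{t-1}\|_F\le r,
\]
and that $\lambda_t-\delta_t\ge X^{-13}$. Apply Lemma \ref{lem:kato} of the appendix to $C_{t-1}+c_tc_t^T$ and $\Delta_{t-1}$. It gives an orthogonal matrix $O$ with $\|O-I\|\le2X^{-7}$, and we put $O_t=O_{t-1}O$. The displayed relations then hold at step $t$, and $\ran\Delta_t\subset\ran C_t$. From the first step with $\lambda_t-\delta_t<X^{-13}$ onward, put $O_t=O_{t-1}$. In all cases, $O_t$ depends only on the columns up to $c_t$, and $\|O_t-I\|\le X^{-6}$.

Given the past, $c_t'$ is Gaussian with mean $O_{t-1}u_t$ and covariance $\tau^2I$. Its law is within total variation distance $|(O_{t-1}-I)u_t|/\tau$ of the law of $c_t$. Coupling one column at a time shows that the laws of $(c_t')_{i<t\le j}$ and $(c_t)_{i<t\le j}$ are within total variation distance
\begin{equation}\label{eq:tv}
 X^{-6}\tau^{-1}\sum_t|u_t|\le X^{-4}.
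\end{equation}

On $\mathcal E$, the second run satisfies \eqref{eq:H1} and \eqref{eq:H2} with $\lambda=0.9\lambda_i$ and $R=2X$. To check this, note that \eqref{eq:gap} holds throughout $(i,j]$. Weyl's inequality gives $|\lambda_t'-\lambda_t|\le r$ and $|\delta_t'-\delta_t|\le r$. Hence $\delta_t'<\lambda_t'$ and $\sum\delta_t'>K\lambda_i-nr>K\lambda$. Since $(C_t+\Delta_t)^+\preceq2C_t^+$ and $|O_t^Tc_t'-c_t|\le2X^{-7}|c_t|$,
\[
 \sum a_t'^2\le4\sum a_t^2+16X^{-11}<\alpha.
\]
Similarly, $\sum|\Pi^\perp c_t'|^2\le\alpha\lambda_i/4+2X^{-11}\le\alpha\lambda$. The conditions on $\sum|c_t'|^2$, $\tr C'$, and $\lambda(C')$ are immediate.

By \eqref{eq:tv}, it follows that for every $C'\in\mathcal N$, the run from $C'$ on the \emph{original} columns satisfies \eqref{eq:H1} and \eqref{eq:H2} with probability at least $\mathbb P(\mathcal E)-X^{-4}$. Average over $C'\in\mathcal N$ with respect to volume. Fubini's theorem, Proposition \ref{prop:vol}, and \eqref{eq:ball} give
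\[
 \mathbb P(\mathcal E)-X^{-4}\le(32X^{21})^De^{-(K-1)/48}\le X^{44k^2-48k^2}\le X^{-4}.
\]
Remove the conditioning and sum over $i$ and $j$. The total failure probability is at most $2nX^{-4}+2n^2X^{-4}\le\varepsilon$.
\end{proof}

\subsection{Error Bounds}\label{sec:bounds}

It remains to control the leverages $a_t$. The idea is that a column with large leverage, followed by a similar column, must increase $\det_kC_t$, and this determinant cannot increase indefinitely. The next definition makes ``similar'' precise. Let
\[
 \beta=\Big(\frac{\alpha}{384(K+1)}\Big)^{1/2}.
\]

\begin{definition}\label{def:rough}
For $1<t<n$, the \emph{roughness} $\rho_t$ of $U$ is the smaller of
\[
 \big|u_t-\tfrac12u_{t-1}\big|\qquad\text{and}\qquad
 \min\Big|u_{t+1}-\theta u_t-\sum_{j=0}^{t-1}b_ju_{t-j}\Big|,
\]
where the minimum is over $\theta\in[1/2,2]$ and real numbers $b_j$ with $\sum_j\sqrt{1+j}\,|b_j|\le\beta$.
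\end{definition}

In particular, $\rho_t\le|u_{t+1}-u_t|$. The roughness is used only in the analysis. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\|U\|_F\le1$, and let $\tilde U$ be computed by Algorithm \ref{alg}, in exact arithmetic, from the perturbed columns \eqref{eq:noise}. With probability at least $1-\varepsilon$, for every integer $1\le t_0\le n$,
\begin{equation}\label{eq:main}
 \|U-\tilde U\|_F^2\lesssim k^2L\,(E_k+\nu)^2+(k^3L^2+t_0)(\sigma_{k+1}+\nu)^2+k^2L\sum_{t_0<t<n}\rho_t^2.
\end{equation}
\end{theorem}
\begin{proof}
Assume the conclusions of Proposition \ref{prop:quiet}. Put $\bar E=E_k+\nu$, $\bar\sigma=\sigma_{k+1}+\nu$, and $\Lambda=2\bar\sigma^2$. Then
\[
 \|U_\eta-U\|_F\le\nu,\qquad\|\Pi_*^\perp U_\eta\|_F\le\bar E,\qquad\|\Pi_*^\perp U_\eta\|\le\bar\sigma.
\]
By Proposition \ref{prop:known}, it suffices to bound the total loss. The steps with $t\le t_0$ or $t=n$ lose at most $(t_0+1)\bar\sigma^2$. The steps with $\lambda_t<X^{-2}$ lose at most $nX^{-2}\le\nu^2$.

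Next, suppose $\lambda_t\ge\Lambda$, and let $P_t$ be the orthogonal projection onto $\ran C_t$. Since $C_t\preceq U_\eta U_\eta^T$, we have $\|\Pi_*^\perp P_t\|^2\le\bar\sigma^2/\lambda_t\le1/2$. The projections $P_t$ and $\Pi_*$ have equal rank, so $\|\Pi_*(I-P_t)\|^2\le1/2$ as well. Hence $\delta_t\le2|\Pi_*^\perp w_t|^2$. As $\sum_tw_tw_t^T\preceq U_\eta U_\eta^T$, these steps lose at most $2\bar E^2$.

Since $\lambda_t$ is nondecreasing, the remaining steps $t>k$ form an interval $\mathcal I$, which we may assume is nonempty. Let $\mathcal L=\sum_{t\in\mathcal I}\delta_t$. Put $t_1=\min\mathcal I$, and let $t_{i+1}$ be the first $t>t_i$ in $\mathcal I$ for which $(t_i,t]$ is not quiet. This divides $\mathcal I$ into blocks beginning at the $t_i$. By Proposition \ref{prop:quiet}, the block beginning at $t_i$ loses at most $(K+1)\lambda_{t_i}$. For every block but the last,
\[
 \frac{\alpha}8\lambda_{t_i}\le\sum_{t_i<t\le t_{i+1}}\big(\lambda_ta_t^2+|\Pi_*^\perp c_t|^2\big).
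\]
Therefore
\begin{equation}\label{eq:blocks}
 \mathcal L\le(K+1)\Big(\Lambda+\frac8\alpha\bar E^2+\frac8\alpha\sum_{t\in\mathcal I}\lambda_ta_t^2\Big).
\end{equation}
Let $\phi_t=\min(\lambda_t,\Lambda)\min(1,\ell_t)$ and $\bar\rho_t=\rho_t+4\nu/\sqrt n$. We claim that
\begin{equation}\label{eq:lev}
 \lambda_ta_t^2\le2\phi_t+24\phi_{t+1}+24\beta^2\delta_t+25\bar\rho_t^{\,2},\qquad t\in\mathcal I.
\end{equation}
If $\delta_t\le\lambda_t/2$, then Lemma \ref{lem:one}(c) gives $e^{-\ell_t}\le1-a_t^2/2$, and so $\lambda_ta_t^2\le2\phi_t$. Assume now that $\delta_t>\lambda_t/2$. If $\rho_t$ is the first quantity in Definition \ref{def:rough}, then Lemma \ref{lem:one}(a) and (b) give
\[
 \sqrt{\lambda_t/2}\le\dist(c_t,\ran C_{t-1})\le\tfrac12|w_{t-1}|+\bar\rho_t\le\tfrac12\sqrt{\lambda_t}+\bar\rho_t.
\]
Thus $\lambda_t\le25\bar\rho_t^{\,2}$. Otherwise we can write
\[
 \theta c_t=c_{t+1}-\sum_jb_jc_{t-j}+f,\qquad|f|\le\bar\rho_t.
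\]
Use the seminorm $|y|_t=(y^TC_t^+y)^{1/2}$, for which $a_t=|c_t|_t$. By \eqref{eq:state},
\[
 c_{t-j}c_{t-j}^T\preceq C_t+\sum_{i=t-j}^tw_iw_i^T.
\]
Since $|w_t|_t=0$ and $\delta_i\le\lambda_t$ for $i<t$, this gives $|c_{t-j}|_t\le\sqrt{1+j}$. Using also $a_t\le1$, we find
\[
 a_t\le2\big(\min(1,|c_{t+1}|_t)+\beta+\bar\rho_t/\sqrt{\lambda_t}\big).
\]
By Lemma \ref{lem:one}(c), $\min(1,|c_{t+1}|_t^2)\le2\min(1,\ell_{t+1})$. Squaring and using $\lambda_t<2\delta_t$ proves \eqref{eq:lev}.

To sum the $\phi_t$, note that for $0<y\le y'$,
\[
 \min(y',\Lambda)\min\big(1,\log(y'/y)\big)\le2\min(y',\Lambda)(1-y/y')\le2\int_y^{y'}\min(1,\Lambda/s)\,ds.
\]
Apply this to each of the $k$ ordered positive eigenvalues of $C_t$. They are nondecreasing in $t$ and at most $(1+\nu)^2$, while $\Lambda\ge2\nu^2$. Hence
\[
 \sum_{t>k}\phi_t\le2k\int_0^{(1+\nu)^2}\min(1,\Lambda/s)\,ds\lesssim kL\Lambda.
\]
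Insert \eqref{eq:lev} into \eqref{eq:blocks}. By the choice of $\beta$, the terms $24\beta^2\delta_t$ contribute $\mathcal L/2$, which we move to the left side. The result is
\[
 \mathcal L\lesssim K\Big(\bar E^2+kL\bar\sigma^2+\sum_{t_0<t<n}\rho_t^2\Big),
\]
and \eqref{eq:main} follows.
\end{proof}

For parabolic problems the roughness can be brought down to the noise level. As usual, each snapshot is scaled by the square root of its time step. Throughout the corollaries, $\tilde U$ is computed from perturbed columns as in Theorem \ref{thm:main}.

\begin{corollary}\label{cor:par}
Let $0<\varrho<1$. Suppose $u:(0,1]\to\R^m_M$ extends holomorphically, with $|u|\le1$, to each disc $\{z\in\mathbb C:|z-s|\le\varrho s\}$, $0<s\le1$. Let $u_t=n^{-1/2}u(t/n)$. Then, with probability at least $1-\varepsilon$,
\[
 \|U-\tilde U\|_F\lesssim\big(k^{3/2}L+\varrho^{-1/2}kL^{5/2}\big)(E_k+\nu).
\]
\end{corollary}
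\begin{proof}
Let $p=\lceil L\rceil$ and $J=\lceil100p^4/\beta^2\rceil\lesssim k^2L^5$. For a real polynomial $\pi$ of degree at most $p$, Markov's inequality on $[-J,0]$ states that $\|\pi'\|_\infty\le(2p^2/J)\|\pi\|_\infty$. Since $2p^2/J\le1$, it follows that $\|\pi\|_\infty\le2\max_{0\le j\le J}|\pi(-j)|$. Taylor expansion at zero and repeated use of Markov's inequality then give
\[
 |\pi(1)-\pi(0)|\le\frac{7p^2}J\max_{0\le j\le J}|\pi(-j)|.
\]
By the Hahn--Banach theorem, there are $b_0,\dots,b_J$ with $\sum_j|b_j|\le7p^2/J$ such that $\pi(1)-\pi(0)=\sum_jb_j\pi(-j)$ for all such $\pi$. They satisfy $\sum_j\sqrt{1+j}\,|b_j|\le10p^2/\sqrt J\le\beta$.

Let $t_0=\min(n,\lceil3J/\varrho\rceil)$ and $t_0<t<n$. The points $(t-j)/n$, $-1\le j\le J$, lie within distance $\varrho t/(3n)$ of $t/n$. By Cauchy's estimates, the Taylor polynomial of $u$ of degree $p$ at $t/n$ has error at most $3^{-p}\le\eta$ at these points. Taking $\theta=1$ in Definition \ref{def:rough} gives $\rho_t\le3\eta/\sqrt n$. Now apply Theorem \ref{thm:main}.
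\end{proof}

This proves \eqref{eq:intro}. The hypothesis holds for $u(s)=e^{-sA}u_0$ whenever $A$ is self-adjoint and nonnegative on $\R^m_M$ and $|u_0|\le1$. It therefore covers Galerkin approximations of the unforced heat equation with rough initial data, with $\varrho$ independent of the mesh. It also covers their backward Euler discretizations, for which $A$ is replaced by $n\log(I+A/n)$. The next result allows less regularity and variable steps.

\begin{corollary}\label{cor:H1}
Let $u\in H^1(0,1;\R^m_M)$, let $0=s_0<\dots<s_n=1$, and put $h_t=s_t-s_{t-1}$ and $h=\max_th_t$. Suppose $1/4\le h_{t+1}/h_t\le4$, $u_t=h_t^{1/2}u(s_t)$, and $\|U\|_F\le1$. Then, with probability at least $1-\varepsilon$,
\[
 \|U-\tilde U\|_F\lesssim k^{3/2}L\,(E_k+\nu)+k\sqrt L\;h\,\|u'\|_{L^2(0,1;\R^m_M)}.
\]
\end{corollary}
\begin{proof}
Taking $\theta=(h_{t+1}/h_t)^{1/2}$ and $b_j=0$ gives $\rho_t^2\le h^2\int_{s_t}^{s_{t+1}}|u'|^2\,ds$. Apply Theorem \ref{thm:main} with $t_0=1$.
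\end{proof}

Finally, the roughness can be removed for arbitrary data by doubling the number of updates.

\begin{corollary}\label{cor:twice}
Let $U$ be any matrix with $\|U\|_F\le1$. Let $H=I_n\otimes[\,2\ \ 1\,]/\sqrt5$, so that $UH$ contains each column $u_t$ twice, first as $2u_t/\sqrt5$ and then as $u_t/\sqrt5$. Perturb the $2n$ columns of $UH$ independently as in \eqref{eq:noise}, and let $\tilde U$ be the output of Algorithm \ref{alg}. Then, with $n$ replaced by $2n$ in $\tau$, $L$, and $\nu$, with probability at least $1-\varepsilon$,
\[
 \|U-\tilde UH^T\|_F\lesssim k^{3/2}L\,(E_k+\nu).
\]
\end{corollary}
\begin{proof}
Since $HH^T=I$, the matrices $U$ and $UH$ have the same positive singular values, and $\|U-\tilde UH^T\|_F\le\|UH-\tilde U\|_F$. For $UH$, the first quantity in Definition \ref{def:rough} vanishes for even $t$, and the second vanishes for odd $t$. Apply Theorem \ref{thm:main} with $t_0=1$.
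\end{proof}

The Hilbert--Schmidt norm dominates the operator norm. Each of these estimates can therefore be inserted into the perturbation results of \cite{FS}, under the gap conditions stated there, to give a priori bounds for the computed singular values and POD modes.

\section{Examples}\label{sec:ex}

Corollary \ref{cor:par} assumes both a perturbation and regularity in time. We now show that neither assumption is enough alone. We take $M=I$ in both examples.

\textbf{Example 1: regular data without a perturbation.} The function
\[
 y(s,x)=s-s_*+\frac{x^2-1/3}{2\mu}
\]
solves the heat equation $y_s=\mu y_{xx}$ on $0<x<1$ with constant Neumann data. In an $L^2$-orthonormal basis of the plane that contains it, its coordinates are $u(s)=(d,\,s-s_*)$, where $d=1/(\sqrt{45}\,\mu)$. If $d\le1$ and $s_*\in[0,1]$, then $u/3$ satisfies the hypothesis of Corollary \ref{cor:par}.

\begin{proposition}\label{prop:heat}
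Let $0<d\le1$ and $n>8d^{-3}$. There is $s_*\in[0,1]$ such that, for the unperturbed columns $u_t=n^{-1/2}u(t/n)$ and $k=1$,
\[
 E_1\le d,\qquad\|U-\tilde U\|_F\ge1/\sqrt{13}.
\]
\end{proposition}
\begin{proof}
Projection onto the second axis shows that $E_1\le d$. The column $u_t$ makes the angle $\arctan((t/n-s_*)/d)$ with the first axis. When a new column makes an acute angle with the current mode, the new mode lies between the two. The first $\lfloor dn/2\rfloor\ge dn/3$ columns have angles in an interval of length $1/2$. Each of them therefore increases the retained eigenvalue by at least $(d^2/n)\cos^2(1/2)\ge3d^2/(4n)$. After these steps, that eigenvalue is at least $d^3/4>2/n\ge|u_t|^2$.

Consequently, no column is both orthogonal to the current mode and of squared norm at least the current eigenvalue. Thus the leading eigenvalue is always simple, and the mode turns by less than $\pi/2$ in each step. Its accumulated angle at the final step is then a continuous function of $s_*$. This angle is positive for $s_*=0$, since all column angles then lie in $(0,\pi/2)$. Similarly, it is nonpositive for $s_*=1$. For some $s_*$ the final mode is therefore the first axis, and
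\[
 \|U-\tilde U\|_F^2\ge\frac1n\sum_t(t/n-s_*)^2\ge\frac{1-n^{-2}}{12}\ge\frac1{13}.\qedhere
\]
\end{proof}

\textbf{Example 2: perturbed data without regularity.} Steps with leverage one can contract the state space. The following construction uses such steps to stabilize two useless modes, so that a small perturbation does not dislodge them.

\begin{proposition}\label{prop:rough}
Let $m=5$ and $k=3$. There is an absolute constant $q$ with the following property. For every sufficiently large $n$, there is a matrix $U$ with $\|U\|_F=1$ and $E_3\le4/\sqrt n$ such that, on every input within Hilbert--Schmidt distance $n^{-q}$ of $U$, Algorithm \ref{alg} returns $\tilde U$ with $\|\tilde U\|_F\le5/\sqrt n$.
\end{proposition}
\begin{proof}
We normalize at the end. Let $e_1,e_2,e_3,f_1,f_2$ be an orthonormal basis, with the indices of the $e_j$ read modulo $3$, and put $\chi=1/n$. The first three columns are $\sqrt2e_1$, $\sqrt6f_1$, and $\sqrt6f_2$. The others come in groups of seven. A group starts from a diagonal state
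\[
 \lambda e_je_j^T+\Lambda_1f_1f_1^T+\Lambda_2f_2f_2^T,\qquad\lambda\in[2,3],\quad\Lambda_1,\Lambda_2\in[6,7],
\]
and it has a label $i\in\{1,2\}$. With $e=e_{j+1}$ and $f=f_i$, its columns are
\[
 e+\chi f,\quad e-\chi_1f,\quad\sqrt{\lambda(1-1/\Gamma)}\,e,\quad e-\chi f,\quad e+\chi_2f,\quad\sqrt{\lambda+\chi}\,e_{j+1},\quad\sqrt{\lambda+2\chi}\,e_{j+2}.
\]
The numbers $\chi_1,\chi_2=O(\chi)$ are chosen to cancel the $(e,f)$ entry of the state, so that the matrices truncated in steps 2 and 5 are diagonal. The number $\Gamma$, of order $n^2$, is chosen below.

The discarded vectors in steps 1 and 4 are $e\mp\chi f/(\Lambda_i-1)+O(\chi^2)$. In steps 2, 3, and 5 they are multiples of $e$, and step 3 leaves the state unchanged. Steps 6 and 7 replace the lowest mode. The group thus ends in a diagonal state, with $j$ replaced by $j+2$, $\lambda$ increased by $2\chi$, and $\Lambda_i$ increased by $O(\chi^2)$. A \emph{cycle} consists of three groups with label 1 followed by three with label 2, so it uses each pair $(j,i)$ once. We repeat cycles until there are $n$ columns. The stated ranges of $\lambda$ and $\Lambda_i$ are preserved, and every truncation has an eigenvalue gap of order at least $n^{-2}$.

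We next linearize the run. In an eigenbasis of $A$, the derivative of $A\mapsto[A]_3$ acts entrywise \cite[Section V.3]{Bhatia}. The multiplier is $1$ if both eigenvalues are retained, $0$ if neither is, and $\mu/(\mu-\mu')$ if $\mu$ is retained and $\mu'$ is not. Split a variation $\xi$ of the state into its $ee$, $ef$, and $ff$ blocks. Steps 5, 6, and 7 act entrywise in our fixed basis. They annihilate the $ee$ entries with both indices in $\{j+1,j+2\}$, $\{j,j+2\}$, and $\{j,j+1\}$, respectively. So the $ee$ block vanishes after every group.

In steps 1--5, the pair $(e_j^T\xi e,\,e_j^T\xi f)$ is decoupled from the other entries. A step with discarded vector $w\in\mathrm{span}\{e,f\}$ multiplies it by $I+ww^T/(\lambda-|w|^2)$. The five steps therefore multiply it by
\[
 B'\begin{bmatrix}\Gamma&0\\0&1\end{bmatrix}B,
\]
where $B$ and $B'$ come from steps 1--2 and 4--5 and do not depend on $\Gamma$. From the discarded vectors we see that $B_{22}$ and $B_{22}'$ are $1+O(\chi^2)$, while $B_{12}<0<B_{21}'$ and both have magnitude of exact order $\chi$. Choose
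\[
 \Gamma=-\frac{B_{22}'B_{22}}{B_{21}'B_{12}}.
\]
Then the $(2,2)$ entry of the product is zero. If the $ee$ block vanishes at the start of the group, the entry $e_j^T\xi f_i$ vanishes at its end.

On the entries outside this pair, each of steps 1--5 acts, up to an error $O(\chi)\|\xi\|_F$, by bounded entrywise multipliers that equal one on the $ff$ block. Here we use that steps 1, 2, 4, and 5 have gaps at least $1/2$ and truncate matrices within $O(\chi)$ of diagonal ones. Steps 6 and 7 have multipliers of the same kind outside the $ee$ block. Hence, on variations with zero $ee$ block, the derivative of a cycle is within $O(\chi)$ of the orthogonal projection onto the $ff$ block. Products of at most $n$ such derivatives are bounded. A single step has derivative of norm $O(n^2)$. It follows that the linearized map between any two steps has norm at most $n^{q_0}$, for an absolute constant $q_0$.

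Now perturb each column by at most $n^{-2q_0-10}$, and let $\xi_t$ be the actual change of the state. The truncations have second derivatives $O(n^4)$ within a small multiple of $n^{-2}$ of the unperturbed matrices. As long as $\|\xi_{t-1}\|_F\le n^{-q_0-6}$, the linearized recursion thus holds at step $t$ with remainder $O(n^{-2q_0-8})$. Summing the propagated remainders gives $\|\xi_t\|_F=O(n^{-q_0-7})$, which closes the induction for large $n$. Therefore $\|\tilde U\|_F^2$, the trace of the final state, is at most $18$.

Projection onto $\mathrm{span}\{e_1,e_2,e_3\}$ gives $E_3^2\le12+O(n\chi^2)\le13$, and the column norms give $n\le\|U\|_F^2\le6n$. Dividing by $\|U\|_F$ proves the result with $q=2q_0+11$.
\end{proof}

For these matrices, take $\eta=n^{-q-1}$ and fix $\varepsilon$. Then $L=O(\log n)$ and $E_3+\nu=O(n^{-1/2})$, but the error tends to one with probability tending to one. Hence the roughness term in \eqref{eq:main} cannot be replaced by any power of $L$ times $(E_k+\nu)^2$. For general matrices, the classical factor $\sqrt n$ remains sharp at this noise level.

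\section{Conclusion}\label{sec:concl}

We compared fixed-rank incremental POD with exact POD of the same rank. After a Gaussian perturbation of any positive size, equally spaced samples of bounded trajectories that are analytic in a sector are approximated, with high probability, within a factor polynomial in $k$ and $L$ of the optimal error plus the noise level. The same holds for arbitrary data when each snapshot is entered twice with the weights of Corollary \ref{cor:twice}. The examples show that regularity alone and perturbation alone are each insufficient.

Our constants are large, and we do not claim that the powers of $k$ and $L$ are optimal. The results concern truncation by rank in exact arithmetic. Round-off errors are not independent Gaussian perturbations of the data, and we have not proved that they have the same beneficial effect.

\section{Appendix}

The following perturbation result was used in Proposition \ref{prop:quiet}. It says that, up to a small rotation, spectral truncation does not enlarge a perturbation. The rotation is Kato's transformation function \cite[Section II.4.2]{Kato}.

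\begin{lemma}\label{lem:kato}
Let $A$ be symmetric, with its $k$th and $(k+1)$st eigenvalues separated by at least $g>0$. Let $P$ be the spectral projection for its $k$ largest eigenvalues, and let $\Delta$ be symmetric with $\|\Delta\|_F\le r\le g/4$. Then there is an orthogonal matrix $O$, depending continuously on $(A,\Delta)$, such that $\|O-I\|\le2r/g$ and
\[
 O^T[A+\Delta]_kO=[A]_k+\hat\Delta,\qquad\hat\Delta=P\hat\Delta P,\qquad\|\hat\Delta\|_F\le r.
\]
\end{lemma}
\begin{proof}
For $0\le s\le1$, the matrix $A(s)=A+s\Delta$ has gap at least $g/2$. Its spectral projection $P(s)$ is therefore smooth, and $\dot P=B+B^T$ with $B=(I-P(s))\dot PP(s)$. In an eigenbasis of $A(s)$, the nonzero entries of $B$ are entries of $\Delta$ divided by eigenvalue differences across the gap. Thus $\|B-B^T\|=\|B\|\le2r/g$.

Solve $\dot O=(B-B^T)O$ with $O(0)=I$. Then $O(s)$ is orthogonal and $\|O(1)-I\|\le2r/g$. The commutator of $B-B^T$ with $P(s)$ is $\dot P$, so $O(s)^TP(s)O(s)=P$. Hence $O(s)^T[A(s)]_kO(s)=PO(s)^TA(s)O(s)P$. The commutator of $A(s)$ with $B-B^T$ has zero compression to $\ran P(s)$, and therefore
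\[
 \frac{d}{ds}\,O(s)^T[A(s)]_kO(s)=P\,O(s)^T\Delta\,O(s)\,P.
\]
Integrate over $[0,1]$ and take $O=O(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGV} C.~G. Baker, K.~A. Gallivan, and P.~Van Dooren. Low-rank incremental methods for computing dominant singular subspaces. \emph{Linear Algebra Appl.}, 436:2866--2888, 2012.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BR} R.~Bowen and D.~Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.}, 29:181--202, 1975.

\bibitem{Brand} M.~Brand. Incremental singular value decomposition of uncertain data with missing values. In \emph{Computer Vision, ECCV 2002}, pages 707--720. Springer, 2002.

\bibitem{CGV} Y.~Chahlaoui, K.~Gallivan, and P.~Van Dooren. Recursive calculation of dominant singular subspaces. \emph{SIAM J. Matrix Anal. Appl.}, 25:445--463, 2003.

\bibitem{DGP} A.~Desai, M.~Ghashami, and J.~M. Phillips. Improved practical matrix sketching with guarantees. arXiv:1501.06561.

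\bibitem{MOSES} A.~Eftekhari, R.~A. Hauser, and A.~Grammenos. MOSES: A streaming algorithm for linear dimensionality reduction. arXiv:1806.01304.

\bibitem{FS} H.~Fareed and J.~R. Singler. Error analysis of an incremental POD algorithm for PDE simulation data. arXiv:1803.06313.

\bibitem{FSZS} H.~Fareed, J.~R. Singler, Y.~Zhang, and J.~Shen. Incremental proper orthogonal decomposition for PDE simulation data. \emph{Comput. Math. Appl.}, 75:1942--1960, 2018.

\bibitem{FD} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 45:1762--1792, 2016.

\bibitem{HLR} C.~Himpe, T.~Leibner, and S.~Rave. Hierarchical approximate proper orthogonal decomposition. \emph{SIAM J. Sci. Comput.}, 40:A3267--A3292, 2018.

\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

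\bibitem{Koike} T.~Koike, P.~Mohan, M.~T. Henry de Frahan, J.~Bessac, and E.~Qian. Streaming operator inference for model reduction of large-scale dynamical systems. arXiv:2601.12161.

\bibitem{LSH} X.~Li, J.~R. Singler, and X.~He. Incremental data compression for PDE-constrained optimization with a data assimilation application. arXiv:2404.09323.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.

\bibitem{Tropp} J.~A. Tropp, A.~Yurtsever, M.~Udell, and V.~Cevher. Streaming low-rank matrix approximation with an application to scientific simulation. \emph{SIAM J. Sci. Comput.}, 41:A2430--A2463, 2019.

\bibitem{Zhang} Y.~Zhang. An improved incremental singular value decomposition and new error bounds. arXiv:2204.05398, version of May 2026.

\end{thebibliography}

\end{document}
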